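# What Shape Is the In-Context Learning Curve? Plateaus, Cliffs, and Critical Depths

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian theory of In-Context Learning (ICL) bounds the prediction error averaged over a prompt of length $T$ by $O(1/T)$. We study the error at each individual query and ask three questions: (a) Which learning curves can a latent variable model produce? (b) How long can a power law such as $1/t$ last? (c) How does the curve govern the depth of a transformer?

For (a), we prove that the minimax ICL curve of **every** model with $n$ hidden states is a staircase with at most $\mathrm{poly}(n)$ steps. It is flat up to a $\mathrm{poly}(n)$ factor on each plateau and falls at least exponentially between plateaus. The constants depend only on $n$, and no mixing, positivity, observability or separation condition is needed. Conversely, every such staircase occurs, up to polynomial factors.

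For (b), we show that sustaining a law $t^{-\alpha}$ with $\alpha\ge1$ up to length $T$ takes $(\log T)^{\Theta(1)}$ hidden states.

For (c), we bound the approximation error of a fixed-width transformer by a staircase in the depth, whose drops are doubly exponential. A lower bound shows that this form is optimal in the worst case.

## 1 Introduction

A pretrained language model improves its predictions as examples are added to its prompt. Zhang, Zhang, Yang and Wang (2023) explain this through a latent variable model. They show that a perfectly pretrained predictor performs Bayesian Model Averaging (BMA), and that its regret over $T$ examples is $O(1/T)$. Under a smoothness assumption, they also bound the approximation error of a depth-$D$ transformer by $\exp(-\Omega(D^{1/4}))$.

A regret bound controls only the area under the learning curve. It does not say when further examples help, or whether the curve resembles $1/t$. Filter stability theorems give exponential rates, but their constants deteriorate when concepts become similar or transitions become rare. These are the cases in which long prompts matter. We therefore ask:

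**(a)** What shapes can the ICL curve take, uniformly over all models with $n$ hidden states?

**(b)** Can a small model follow a power law over an arbitrarily long range?

**(c)** How deep must a transformer be to follow the curve?

For a fully observed Markov chain, linear algebra limits the number of relaxation times to $n$. That argument is unavailable here. The BMA predictor is a nonlinear Markov process on a continuum of posteriors, and its error may be dominated by very rare prompts. Indeed, the error about one particular latent variable can follow a power law for arbitrarily long with only four states (Proposition 4.5).

To answer **(a)**, we show that the minimax error nevertheless has only polynomially many time scales (Theorem 4.1). The result is two-sided, concerns the excess log-loss itself, and locates each plateau up to a $\mathrm{poly}(n)$ factor however low that plateau is. With a converse (Proposition 4.3), it characterizes the possible curves up to polynomial factors and the steepness of the drops.

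To answer **(b)**, we deduce that the number of states needed for a power law is polynomial in the logarithm of its range (Corollary 4.4).

To answer **(c)**, we show that a step at prompt length $\tau$ corresponds to a critical depth of order $\log\tau$ (Theorem 5.1). For each fixed model, depth $O(\log\log T)$ gives regret $O(1/T)$, and some models require this depth.

## 2 Related Work

**In-Context Learning.** Xie et al. (2022) analyze Bayesian ICL for mixtures of Hidden Markov Models (HMMs) under a distinguishability condition. Zhang et al. (2023) introduce the regret formulation that we start from. Jeon et al. (2024) give information-theoretic bounds on the averaged error.

**Memory of Hidden Markov Models.** The closest bound that is uniform over models is due to Sharan et al. (2018): a window of length $t$ has average error at most $(\log n)/t$. Han, Jiang and Wu (2024) use such a memory bound to predict unknown HMMs.

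Exponential rates have been proved under positive transitions (Birch, 1962), path-mergeability (Travers, 2014), and observability (Golowich, Moitra and Rohatgi, 2022). Shuval and Tal (2018) study when the conditional information between the first and last hidden states vanishes. An asymptotic rate for a fixed model describes only the last drop of our staircase. Hierarchies of time scales are known for metastable, fully observed chains (Landim and Xu, 2016). We know of no earlier uniform counterpart for prediction with hidden states.

**Transformers.** Parallel scans give logarithmic-depth constructions for automata and HMMs (Liu et al., 2023; Hu, Liu and Jin, 2024; Dai et al., 2026). Akman et al. (2026) analyze transformers through finite-memory approximation. Our construction is such a scan. Our depth lower bound adapts the sensitivity argument of Hahn (2020) to a rare-readout model like that of Hu, Liu and Jin.

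**Techniques.** We pigeonhole a monotone information quantity, as in the entropy increment argument of Tao (2006). The two entropies involved are analogues of Birch's bounds. Stopping a likelihood ratio is standard in the theory of Hellinger processes (Jacod and Shiryaev, 2003). The new ingredients are Propositions B.1 and B.2.

## 3 Preliminary

**Notation.** We write $H$ for entropy, $I$ for mutual information, and $\mathrm{KL}$ and $\mathrm{TV}$ for the usual divergences. The Hellinger distance $d$ is defined by $d^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$. It is a metric, $d^2$ is convex in each argument, and $2d^2\le\mathrm{KL}$. Laws on $[n]$ are row vectors, $\delta_i$ is a point mass, and $\mu_0$ is uniform. The all-ones column is $\mathbf 1$.

**Latent Variable Models.** An *$n$-state model*, with $n\ge2$, consists of a finite token set $\mathfrak X$ and nonnegative $n\times n$ matrices $M_x$ whose sum $P$ is stochastic. From state $h_{t-1}=i$, it emits $x_t=x$ and moves to $h_t=j$ with probability $M_x(i,j)$. For a word $w$, let $M_w$ be the corresponding product. We write $\mathbb P_\pi$ for the law with $h_0\sim\pi$, and $\mathbb P_i$ when $\pi=\delta_i$.

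This is the finite-state, time-homogeneous case of the model of Zhang et al. Finitely many concepts, each with its own hidden chain, give block-diagonal matrices, and the concept $z$ is then a function of $h_0$. A token may be an entire covariate–response pair.

**The ICL Curve.** The BMA predictor is $\mathbb P_\pi(\cdot\mid x_{1:t})$. Its excess loss at a query, and the worst case of this loss over priors, are

$$
\mathrm{err}_t(\pi)=\mathbb E_\pi\log\frac{\mathbb P(x_{t+1}\mid x_{1:t},h_0)}{\mathbb P_\pi(x_{t+1}\mid x_{1:t})}=I_\pi(h_0;x_{t+1}\mid x_{1:t}),\qquad e_t=\sup_\pi\mathrm{err}_t(\pi).
$$

We call $(e_t)_{t\ge0}$ the *ICL curve*. The average of $\mathrm{err}_t(\pi)$ over $t<T$ is the expected regret against an oracle that knows $h_0$. The error against an oracle that knows only $z$ is also at most $e_t$. By Lemma E.1,

$$
(\min_i\pi_i)\,e_t\le\mathrm{err}_t(\pi)\le e_t,
$$

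so our results describe BMA under any prior of full support, up to the factor $\min_i\pi_i$.

**Attention and Transformers.** Position $0$ holds a start token. All token embeddings and activations lie in the unit ball of a normed space, whose dimension is the width. A layer replaces $X_s$ by $F(X_s,o_s^1,o_s^2,\dots)$, where each head computes

$$
o_s=\sum_{r\le s}\alpha_{s,r}X_r,\qquad \alpha_{s,\cdot}=\mathrm{softmax}_r\big(X_s^\top WX_r+b(s,r)\big).
$$

The positional biases $b(s,r)\in[-\infty,\infty)$ are arbitrary. After $D$ layers, the prediction is $\mathrm{softmax}(\psi(X_t))$.

For $B\ge1$, a transformer is *$B$-bounded* if:

- each layer has at most $B$ heads, each satisfying $|X^\top WY|\le B\|X\|\|Y\|$;
- each $F$ is $B$-Lipschitz for the maximum of the norms of its arguments;
- $\psi$ is $B^D$-Lipschitz into the sup norm.

The map $F$ absorbs value matrices, feed-forward blocks, residual links and projection onto the unit ball. Unlike Zhang et al., we use causal attention with positional biases.

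## 4 In-Context Learning Curves Are Staircases

**Theorem 4.1 (Staircase Law).** *There is an absolute constant $C$ such that the following holds with $\Lambda=Cn^{18}$. Every $n$-state model has $J\le\Lambda$ integer times $1=\tau_1<\dots<\tau_J$ and heights $\lambda_1\ge\dots\ge\lambda_J\ge0$, with $\sum_j\lambda_j\tau_j\le2n\log n$, such that for all $t\ge0$,*

$$
\max_{j}\ \lambda_j\mathbb 1\{t<\tau_j\}\ \le\ e_t\ \le\ \Lambda\sum_{j=1}^J\lambda_j\,2^{-t/(\Lambda\tau_j)}.\tag{1}
$$

The proof is in Appendix B. The times may be arbitrarily large and the heights arbitrarily small, but $\Lambda$ depends neither on the matrices nor on the vocabulary.

For one fixed model, letting $t\to\infty$ gives exponential decay. The main content of (1) is its uniform control of everything before that final decay. Set $\tau_{J+1}=\infty$ and $\lambda_{J+1}=0$.

**Corollary 4.2 (Plateaus and Cliffs).** *Let $0<\varepsilon<1$ and $\Gamma=\Lambda\log_2(\Lambda^2/\varepsilon)$. If $\Gamma\tau_j\le t<\tau_{j+1}$, then*

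$$
\lambda_{j+1}\le e_t\le\Lambda^2\lambda_{j+1}+\varepsilon e_0.
$$

Thus, above the level $\varepsilon e_0$, a whole plateau of additional examples reduces the error by at most a $\mathrm{poly}(n)$ factor, however long the plateau is. The remaining progress occurs on the cliffs $[\tau_j,\Gamma\tau_j]$.

The next result shows that the times and heights obey essentially no further constraint.

**Proposition 4.3 (Every Staircase Occurs).** *For any $\tau_1,\dots,\tau_J\ge1$ and $0\le\lambda_j\le1/\tau_j$, there is a $2J$-state model with*

$$
e_t=\frac{\log2}{2}\max_j\lambda_j\Big(1-\frac1{2\tau_j}\Big)^t\qquad\text{for all }t\ge1.
$$

**Corollary 4.4 (The Cost of a Power Law).** *Fix $\alpha,c_1,c_2>0$. If $c_1t^{-\alpha}\le e_t\le c_2t^{-\alpha}$ for $1\le t\le T$, then*

$$
n=\Omega\big((\log T/\log\log T)^{1/18}\big).
$$

*For $\alpha\ge1$, some model with $O(\log T)$ states has $e_t=\Theta(t^{-\alpha})$ on this range.*

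In particular, the rate $1/t$ suggested by the regret bound cannot persist with a bounded number of states, even if the model is tuned to $T$.

The two-sided law depends on measuring error against the entire initial state.

**Proposition 4.5 (A Hidden Power Law).** *For every $T$, there are a four-state model, a prior, a binary concept $z$ and an $\varepsilon>0$ such that*

$$
I(z;x_{t+1}\mid x_{1:t})=\Theta\big(\varepsilon^2/(t+1)\big)\qquad\text{for }0\le t\le T,
$$

*with absolute constants.*

So individual components of the error can have unboundedly many scales. Theorem 4.1 shows that they always lie beneath a staircase that the minimax error itself follows. Results 4.2–4.5 are proved in Appendix C.

## 5 Transformer Depth and ICL Regret

### 5.1 Approximation Error

For a transformer $\hat{\mathbb P}$, define

$$
\mathrm{app}_t=\mathbb E_\pi\,\mathrm{KL}\big(\mathbb P_\pi(\cdot\mid x_{1:t})\,\big\|\,\hat{\mathbb P}(\cdot\mid x_{1:t})\big).
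$$

**Theorem 5.1 (Critical Depths).**

*(i) For every $n$-state model, prior and $D\ge1$, there is a one-head $B$-bounded transformer of depth $D$ and width $n^2$, with $B=O(\log(n|\mathfrak X|))$, such that*

$$
\sup_t\mathrm{app}_t\le n\Lambda\sum_j\lambda_j2^{-2^D/(\Lambda\tau_j)}+2^{-2^D}.
$$

*(ii) For every $B$ there is a constant $C_B$ with the following property. Each model constructed for Proposition 4.3 has a prior under which every $B$-bounded transformer of depth $D\ge1$, of any width, satisfies*

$$
\mathrm{app}_t\ge\frac1{16J}\sum_j\lambda_j2^{-C_B^D/\tau_j}\qquad\text{for all }t\ge C_B^D.
$$

In both bounds, the $j$-th term is nearly constant until the depth is of order $\log\tau_j$, and then falls doubly exponentially. The token-wise maps in (i) are log-sum-exp units, which softplus networks of size $\mathrm{poly}(n,|\mathfrak X|)$ compute exactly.

### 5.2 ICL Regret

**Corollary 5.2.** *For $T\ge3$, depth $\log_2\tau_J+\log_2\log T+O(\log n)$ and width $n^2$ suffice for*

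$$
\frac1T\sum_{t<T}\mathbb E_\pi\log\frac{\mathbb P(x_{t+1}\mid x_{1:t},h_0)}{\hat{\mathbb P}(x_{t+1}\mid x_{1:t})}\le\frac{1+\log n}{T}.
$$

*For fixed $B$, there is a two-state model on which regret $O(1/T)$ requires depth $\Omega(\log\log T)$.*

The proofs are in Appendix D.

# Appendix

## A Conclusion

For finite-state latent variable models, the $O(1/T)$ regret is the average of a staircase with polynomially many steps. The same steps control the worst-case depth of a transformer.

Several limitations remain. The count of steps is informative only over ranges containing more than $J$ doublings of the prompt length. Proposition 4.3 shows that order $n$ steps can occur, and we have not closed the gap between $n$ and $n^{18}$. Continuous concept spaces are not covered. The transformer results concern representation rather than training.

## B Proof of Theorem 4.1

For a nonnegative row vector $a$, put $a(w)=aM_w\mathbf 1$ and $p_a^w(x)=a(wx)/a(w)$. Define the affinity $\beta_t(a,b)=\sum_{|w|=t}\sqrt{a(w)b(w)}$ and its decrement

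$$
G_{s,L}(a,b)=\beta_s(a,b)-\beta_{s+L}(a,b)=\sum_{s\le|w|<s+L}\sqrt{a(w)b(w)}\;d^2(p_a^w,p_b^w).\tag{B.1}
$$

Terms of zero weight are omitted. Let $\bar G_{s,L}$ be the supremum of $G_{s,L}$ over pairs of probability vectors. For such a pair, $d_R^2(a,b):=G_{0,R}(a,b)$ is the squared Hellinger distance between the laws of the first $R$ tokens. Lemma E.2 collects the elementary properties of $G$.

The argument has five steps:

1. Show that a small change of beliefs changes $G$ by a small fraction of $\bar G$, up to a Hellinger term.
2. Divide time into polynomially many intervals of nearly constant memory.
3. Within an interval, approximate short-history beliefs by beliefs that are hard to distinguish.
4. Derive a contraction for $\bar G$.
5. Iterate the contraction.

### Step 1: A perturbation inequality

**Proposition B.1.** *If $a,b,a',b'$ are probability vectors with $\mathrm{TV}(a,a')\le\varepsilon$ and $\mathrm{TV}(b,b')\le\varepsilon$, then*

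$$
G_{s,L}(a,b)\le7\,d_{s+L}^2(a',b')+14\sqrt\varepsilon\;\bar G_{s,L}.
$$

The perturbation is multiplied by $\bar G_{s,L}$. This is why a coarse approximation of beliefs can control arbitrarily small errors.

*Proof.* We drop the subscripts on $G$. Let $\hat a=\min(a,a')$ and $\hat b=\min(b,b')$, entrywise. Lemma E.2(i) gives

$$
G(a,b)\le G(\hat a,\hat b)+2\sqrt\varepsilon\,\bar G,\qquad G(\hat a,a')\le G(\hat a,a'-\hat a)\le\sqrt\varepsilon\,\bar G,
$$

and likewise $G(\hat b,b')\le\sqrt\varepsilon\,\bar G$.

Let $\mathcal V$ be the set of prefix-minimal words $v$ with $|v|<s+L$ such that $a'(v)>4b'(v)$ or $b'(v)>4a'(v)$. We split the sum (B.1) for $G(\hat a,\hat b)$ according to whether $w$ has a prefix in $\mathcal V$, counting $w$ as its own prefix.

If $w$ has no such prefix, then

$$
\sqrt{\hat a(w)\hat b(w)}\le\min\Big\{2\sqrt{\hat a(w)a'(w)},\ \sqrt{a'(w)b'(w)},\ 2\sqrt{b'(w)\hat b(w)}\Big\}.
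$$

Apply the triangle inequality along $p^w_{\hat a},p^w_{a'},p^w_{b'},p^w_{\hat b}$, which costs a factor $3$ after squaring. These words contribute at most

$$
6G(\hat a,a')+3G(a',b')+6G(b',\hat b)\le12\sqrt\varepsilon\,\bar G+3d^2_{s+L}(a',b').
$$

For $v\in\mathcal V$, the terms indexed by all extensions of $v$ telescope to at most

$$
\sqrt{\hat a(v)\hat b(v)}\le\sqrt{a'(v)b'(v)}\le2\big(\sqrt{a'(v)}-\sqrt{b'(v)}\big)^2.
$$

The last step uses $y\le2(y-1)^2$ for $y\ge2$. The words in $\mathcal V$ define disjoint events, so data processing bounds the sum over $v$ by $4d^2_{s+L}(a',b')$. Adding the contributions proves the claim. ∎

### Step 2: Choose the time scales

Set $\kappa=1/(64n^3)$ and $\omega=\kappa/(5n)$. Define $\eta=\Theta(n^{-16})$ by

$$
112\,n^2\big(6\sqrt\eta/\omega\big)^{1/2}=1/8.\tag{B.2}
$$

Let $\mathcal A(t)=\{i:\max_kP^t(k,i)\ge\kappa\}$. These sets are nonempty. They decrease with $t$, because each row of $P^{t+1}$ is an average of rows of $P^t$. Hence the positive integers split into at most $n$ intervals, called *phases*, on which $\mathcal A(t)$ is constant.

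We attach a stationary process to each phase. If the phase ends at $T^*<\infty$, let $\theta=1/(T^*+1)$. Replace $M_x$ by $(1-\theta)M_x$, and add a reset token $\star$ with matrix $\theta\mathbf 1\mu_0$. This model has stationary law

$$
\pi=\theta\sum_{t\ge0}(1-\theta)^t\mu_0P^t.
$$

For the unbounded phase, set $T^*=\infty$ and $\theta=0$, and let $\pi$ be the Cesàro limit of $\mu_0P^t$.

If $\tau$ lies in the phase and $i\in\mathcal A(\tau)$, then $(\mu_0P^t)_i\ge\kappa/n$ for all $0\le t\le T^*$. Thus $\pi_i\ge(1-e^{-1})\kappa/n$. When $2\tau\le T^*$ we also have $(1-\theta)^{2\tau}\ge e^{-1}$, so

$$
(1-\theta)^{2\tau}\pi_i\ge\omega.\tag{B.3}
$$

Let $\mathbb Q$ be the two-sided stationary law of this process. Under $\mathbb Q$, define

$$
f(s)=H(h_0\mid x_{-s+1:0}),\qquad g(s)=H(h_0\mid h_{-s},x_{-s+1:0}),\qquad\Phi=f-g.
$$

The function $f$ is nonincreasing. By the Markov property, $g$ is nondecreasing. Therefore $\Phi$ is nonincreasing, with values in $[0,\log n]$.

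Split each phase into *cells* on which its function $\lfloor\Phi/\eta\rfloor$ is constant. The cells are intervals, and there are at most $n(1+\eta^{-1}\log n)$ of them. Call $(\tau,T)$ *admissible* if $T=2\tau$, or if $T>2\tau$ and both lie in one cell.

Put $\tau_1=1$. Let $\tau_{j+1}$ be the larger of $2\tau_j$ and the right endpoint of the cell containing $\tau_j$. Stop at the first $\tau_J$ in the unbounded cell. Each cell contains at most two of these times, so

$$
J=O(n^{17}\log n).
$$

The pairs $(\tau_j,\tau_{j+1})$ with $j<J$ are admissible, and so is $(\tau_J,T)$ for every $T\ge2\tau_J$.

### Step 3: Replace short histories by long ones

Let $\mu_i^w=\delta_iM_w/\mathbb P_i(w)$ be the belief after reading $w$ from state $i$.

**Proposition B.2.** *Let $(\tau,T)$ be admissible. To each word $w$ of length $2\tau$ one can attach a random variable $u$ and probability vectors $\rho^{u,w}$ and $(\tilde\mu_i^{u,w})_{i\in[n]}$ such that, for all $i\in\mathcal A(\tau)$ and $R\ge1$,*

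$$
\sum_w\mathbb P_i(w)\,\mathbb E_u\mathrm{TV}(\mu_i^w,\tilde\mu_i^{u,w})\le\frac{6\sqrt\eta}{\omega},\qquad
\sum_w\mathbb P_i(w)\,\mathbb E_u\,d_R^2(\tilde\mu_i^{u,w},\rho^{u,w})\le\frac{R\,e_T}{\omega}.
$$

*Proof.* First suppose $T>2\tau$, and work under the law $\mathbb Q$ of the phase. Write $x_{-T+1:0}=u\,w_1w_2$, where $|w_1|=|w_2|=\tau$. Set

$$
w=w_1w_2,\qquad k=h_{-T},\qquad m=h_{-\tau},\qquad y=h_0.
$$

Since $\Phi(\tau)-\Phi(T)\le\eta$, stationarity and the Markov property give

$$
I(u;m\mid w_1)=f(\tau)-f(T-\tau)\le\eta,\qquad I(m;y\mid k,u,w)=g(T)-g(\tau)\le\eta.\tag{B.4}
$$

*First resampling.* Using fresh randomness, draw $\iota$ from $\mathbb Q(h_{-2\tau}\in\cdot\mid m,w_1)$. Given $(m,w_1)$, the pair $(w_2,y)$ is independent of the past. Hence $(\iota,w,y)$ has the same law as $(h_{-2\tau},w,y)$.

Moreover, $(\iota,w_2,y)$ is independent of $u$ given $(m,w_1)$. The chain rule, data processing and (B.4) yield

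$$
I(u;\iota,y\mid w)\le\eta,\qquad I(\iota;y\mid k,u,w)\le\eta.\tag{B.5}
$$

*Second resampling.* Using fresh randomness again, draw $\tilde\iota$ from $\mathbb Q(\iota\in\cdot\mid k,u,w)$. Define the matrices

$$
N(i,j)=\mathbb Q(\iota=i,\,y=j\mid w),\qquad\tilde N(i,j)=\mathbb Q(\tilde\iota=i,\,y=j\mid u,w).
$$

Compare each with the law of $(\iota,y)$ given $(u,w)$. Pinsker's inequality and the two bounds in (B.5) give, in the entrywise $\ell_1$ norm,

$$
\mathbb E\|N-\tilde N\|_1\le2\sqrt{2\eta}\le3\sqrt\eta.\tag{B.6}
$$

*The future reveals little about $\tilde\iota$.* Generate $R$ further tokens $V$ from state $y$ using the original model. Given $(k,u,w)$, the variables $\tilde\iota$ and $V$ are independent. Thus

$$
I(\tilde\iota;V\mid u,w)\le I(k;V\mid u,w)\le R\,e_T.\tag{B.7}
$$

To justify the last inequality, note that $k$ and $V$ are conditionally independent whenever $uw$ contains $\star$. Conditional on no reset, $(k,u,w,V)$ follows the original model with prior $\pi$. The information is then $\sum_{t=T}^{T+R-1}\mathrm{err}_t(\pi)\le Re_T$, by Lemma E.1.

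*Define the beliefs.* Denote the rows by $N_i$ and $\tilde N_i$, and their masses by $q_i$ and $\tilde q_i$. Put $\rho=\sum_i\tilde N_i$. Set $\tilde\mu_i=\tilde N_i/\tilde q_i$ if $\tilde q_i\ge q_i/2>0$, and $\tilde\mu_i=\rho$ otherwise. In either case, for $q_i>0$,

$$
q_i\,\mathrm{TV}(N_i/q_i,\tilde\mu_i)\le2\|N_i-\tilde N_i\|_1.\tag{B.8}
$$

Rows assigned $\rho$ are at distance zero from $\rho$. All other rows have $q_i\le2\tilde q_i$. Since $2d^2\le\mathrm{KL}$,

$$
\mathbb E\sum_iq_i\,d_R^2(\tilde\mu_i,\rho)\le I(\tilde\iota;V\mid u,w).\tag{B.9}
$$

If $w$ contains no reset and $i\in\mathcal A(\tau)$, then $N_i/q_i=\mu_i^w$ whenever $q_i>0$. Also, by (B.3),

$$
\mathbb Q(w)\,q_i=(1-\theta)^{2\tau}\pi_i\,\mathbb P_i(w)\ge\omega\,\mathbb P_i(w).
$$

Take $u\sim\mathbb Q(\cdot\mid w)$, making arbitrary choices when $\mathbb Q(w)=0$. The two claims follow from (B.6)–(B.9).

If $T=2\tau$, let $u$ be empty and $\tilde\mu_i=\mu_i^w$, and let $\rho$ be the belief after $w$ under the uniform prior. The first sum is zero. The second is at most $n\sum_{t=T}^{T+R-1}\mathrm{err}_t(\mu_0)\le nRe_T\le Re_T/\omega$. ∎

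### Step 4: Derive a contraction

We claim that for admissible $(\tau,T)$, all $s\ge0$ and all $L\ge1$,

$$
\bar G_{s+3\tau,L}\le\tfrac12\bar G_{s,L}+K(s+L)e_T,\qquad K=112n^2/\omega=O(n^6).\tag{B.10}
$$

Let $a,b$ be probability vectors. Split off the first $\tau$ tokens, and decompose the resulting vectors into point masses. Lemma E.2 and the Cauchy–Schwarz inequality give

$$
G_{s+3\tau,L}(a,b)\le\sum_{i,j}\sqrt{(aP^\tau)_i(bP^\tau)_j}\;G_{s+2\tau,L}(\delta_i,\delta_j).
$$

The coefficients sum to at most $n$. Those with $i$ or $j$ outside $\mathcal A(\tau)$ sum to at most $2n^{3/2}\sqrt\kappa=1/4$. Hence

$$
\bar G_{s+3\tau,L}\le\tfrac14\bar G_{s,L}+n\max_{i,j\in\mathcal A(\tau)}G_{s+2\tau,L}(\delta_i,\delta_j).\tag{B.11}
$$

Fix $i,j\in\mathcal A(\tau)$. Split off the next $2\tau$ tokens, and use $\sqrt{xy}\le4n\min(x,y)+\max(x,y)/(16n)$. This gives

$$
G_{s+2\tau,L}(\delta_i,\delta_j)\le\frac{\bar G_{s,L}}{8n}+4n\sum_{|w|=2\tau}\min\{\mathbb P_i(w),\mathbb P_j(w)\}\,G_{s,L}(\mu_i^w,\mu_j^w).
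$$

For every $u$, Proposition B.1 and the triangle inequality give

$$
G_{s,L}(\mu_i^w,\mu_j^w)\le14\sum_{l=i,j}\Big[d^2_{s+L}(\tilde\mu_l^{u,w},\rho^{u,w})+\sqrt{\mathrm{TV}(\mu_l^w,\tilde\mu_l^{u,w})}\;\bar G_{s,L}\Big].
$$

Average over $u$, and apply Proposition B.2 and Jensen's inequality:

$$
G_{s+2\tau,L}(\delta_i,\delta_j)\le\frac{\bar G_{s,L}}{8n}+112n\Big[\frac{(s+L)e_T}{\omega}+\Big(\frac{6\sqrt\eta}{\omega}\Big)^{1/2}\bar G_{s,L}\Big].
$$

Substituting into (B.11) and using (B.2) proves (B.10).

### Step 5: Iterate across the scales

Set $\lambda_j=e_{\tau_j-1}$. Monotonicity of $e_t$ gives the lower bound in (1). With $\tau_0=0$, we have $\tau_j\le2(\tau_j-\tau_{j-1})$, so

$$
\sum_j\lambda_j\tau_j\le2\sum_te_t\le2n\log n.
$$

The upper bound is immediate at $t=0$. Fix $t\ge1$, and put $L=\lceil t/2\rceil$ and $\xi_s=\bar G_{s,L}/L$. For $s\le L$, inequality (B.10) gives

$$
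\xi_{s+3\tau_j}\le\tfrac12\xi_s+2K\lambda_{j+1}\qquad(1\le j\le J).
$$

For $j=J$, we have let $T\to\infty$ and used $e_T\to0$.

Start at $s=0$. For $j=1,\dots,J$ in order, apply the $j$-th inequality $k_j=\lfloor t/(6J\tau_j)\rfloor$ times. The total shift is at most $t/2$. If $y_j$ is the value of $\xi$ after stage $j$, then

$$
y_0\le2\lambda_1,\qquad y_j\le2^{-k_j}y_{j-1}+4K\lambda_{j+1},
$$

where the first bound is Lemma E.2(iii). Since $\lambda_{J+1}=0$, it follows that $y_J\le4K\sum_j\lambda_j2^{-k_j}$.

The final shift $s$ satisfies $s+L\le t$. Lemma E.2(iii) therefore gives

$$
e_t\le6n^{3/2}y_J\le48Kn^{3/2}\sum_j\lambda_j2^{-t/(6J\tau_j)}.
$$

Both $6J$ and $48Kn^{3/2}$ are $O(n^{18})$. This proves Theorem 4.1. ∎

## C Remaining Proofs for Section 4

### C.1 Proof of Corollary 4.2

The lower bound is part of (1). In the upper bound, each term with $i>j$ is at most $\Lambda\lambda_{j+1}$. Each term with $i\le j$ is at most $\Lambda e_02^{-\Gamma/\Lambda}=\varepsilon e_0/\Lambda$. There are at most $\Lambda$ terms. ∎

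### C.2 Proof of Proposition 4.3

A state is a pair $(j,b)\in[J]\times\{0,1\}$. The index $j$ never changes and is displayed in every token. Each step makes one of the following moves and announces its type.

| Move | Probability | Effect |
|---|---|---|
| keep | $\frac12(1-\frac1{2\tau_j})$ | leave $b$ unchanged |
| flip | $\frac12(1-\frac1{2\tau_j})$ | replace $b$ by $1-b$ |
| read | $\lambda_j/2$ | display $b$, then set $b=0$ |
| reset | $\frac1{2\tau_j}-\lambda_j/2$ | set $b=0$ |

For $t\ge1$, the prompt reveals $j$. After a read or reset, it also determines the current bit, and the error is zero. Otherwise it carries no information about the initial bit $b_0$, which the next token reveals with probability $\lambda_j/2$. Thus

$$
\mathrm{err}_t(\pi)=\sum_j\pi(j)\Big(1-\frac1{2\tau_j}\Big)^t\frac{\lambda_j}2\,H_\pi(b_0\mid j).
$$

Maximizing over $\pi$ gives the formula. ∎

### C.3 Proof of Corollary 4.4

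We may assume that $T$ is large and $n\le\log T$. Apply Corollary 4.2 with $\varepsilon=c_1T^{-\alpha}/(2\log n)$, recalling that $e_0\le\log n$. Both $\Lambda$ and $\Gamma$ are then $(\log T)^{O(1)}$.

For $\tau_j\le T$, put $t=\lceil\Gamma\tau_j\rceil$ and $t'=\min(\tau_{j+1}-1,T)$. If $t\le t'$, then

$$
\tfrac12c_1t^{-\alpha}\le\Lambda^2\lambda_{j+1}\le\Lambda^2e_{t'}\le\Lambda^2c_2(t')^{-\alpha}.
$$

Whether or not $t\le t'$, we obtain $t'+1\le\tau_j(\log T)^{O(1)}$. Iterating gives $T\le(\log T)^{O(J)}$. The lower bound on $n$ follows from $J\le Cn^{18}$.

For the converse, apply Proposition 4.3 with $\tau_j=2^j$ and $\lambda_j=2^{-\alpha j}$ for $1\le j\le1+\log_2T$. The term with $t<2^j\le2t$ is $\Omega(t^{-\alpha})$. Every term is at most $\sup_{r>0}r^{-\alpha}e^{-t/(2r)}=O(t^{-\alpha})$. ∎

### C.4 Proof of Proposition 4.5

A state is a pair $(z,y)\in\{0,1\}^2$. The concept $z$ is uniform and constant, and $y$ starts at $0$. Each step emits $1$ with probability $\varepsilon^2z+\varepsilon y$, and emits $0$ otherwise. Then, if $y=0$, it switches permanently to $1$ with probability $\varepsilon$.

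Fix $t$ and let $\varepsilon\to0$. Prompts containing a $1$ have probability $O(\varepsilon^2)$. The next token always has conditional entropy $o(1)$, so these prompts contribute $o(\varepsilon^2)$.

On the all-zero prompt, the posterior of $z$ tends to uniform. Given $z$, the next token is $1$ with probability $\varepsilon^2(t+z+o(1))$. Therefore

$$
\varepsilon^{-2}I(z;x_{t+1}\mid x_{1:t})\longrightarrow\frac t2\log\frac{t}{t+1/2}+\frac{t+1}2\log\frac{t+1}{t+1/2}.
$$

This limit is positive for every $t\ge0$ and is asymptotic to $1/(8t)$. Choose $\varepsilon$ small enough that the approximation is within a factor $2$ for all $t\le T$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1(i)

**Step 1: Truncate the prompt.** Let $\ell=2^D$, and let $w$ be the last $\min(t,\ell)$ tokens. Consider the predictor $p_a^w$, where $a=\pi$ if $t<\ell$ and $a=\mu_0$ otherwise.

For $t<\ell$, this is BMA. For $t\ge\ell$, we have $H(x_{t+1}\mid x_{1:t})\ge H(x_{t+1}\mid h_{t-\ell},w)$. In the notation of Lemma E.1, the excess loss over BMA is therefore at most $\max_ik_\ell(i)\le ne_\ell$.

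**Step 2: Remove zeros.** Put $\zeta=2^{-\ell}/(2n(\ell+1))$ and

$$
\tilde M_x=(1-\zeta)M_x+\frac{\zeta}{n|\mathfrak X|}\mathbf 1\mathbf 1^\top,\qquad\tilde a=(1-\zeta)a+\zeta\mu_0.
$$

Write $\tilde a(v)=\tilde a\tilde M_v\mathbf 1$. For $v=w$ and $v=wx$, we have $\tilde a(v)\ge(1-\zeta)^{\ell+1}a(v)$. The true law of $w$ is at most $n\,a(w)$. Predicting with $\tilde a(wx)/\tilde a(w)$ thus increases the expected loss by

$$
\mathbb E\log\frac{a(wx)}{\tilde a(wx)}+\mathbb E\log\frac{\tilde a(w)}{a(w)}\le2(\ell+1)\zeta+n\sum_w(\tilde a(w)-a(w))_+\le(n+2)(\ell+1)\zeta\le2^{-\ell}.
$$

**Step 3: Build the network.** Give the start token the matrix $\mathbf 1\tilde\pi$, and regard all positions $r\le0$ as start tokens. Every token matrix has entries in $[e^{-\sigma},1]$, where $\sigma=\log(n|\mathfrak X|/\zeta)$. After $k$ layers, store the entrywise logarithm

$$
X_s^{(k)}=(2^k\sigma)^{-1}\log\big(\tilde M_{x_{s-2^k+1}}\cdots\tilde M_{x_s}\big)\in[-1,0]^{n\times n}.
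$$

A positional head copies the activation at $s'=\max(s-2^k,0)$. With $\gamma=2^k\sigma$, the next activation is

$$
X_s^{(k+1)}(i,j)=\frac1{2\gamma}\log\sum_l\exp\Big(\gamma\big[X_{s'}^{(k)}(i,l)+X_s^{(k)}(l,j)\big]\Big).
$$

This map is $1$-Lipschitz in the sup norm. Clipping it to the unit ball has no effect on actual inputs. The logits

$$
\psi_x(X)=\log\sum_{i,j}e^{\ell\sigma X(i,j)}(\tilde M_x\mathbf 1)_j
$$

produce exactly the predictor of Step 2. Their Lipschitz constant is $\ell\sigma=O(4^D\log(n|\mathfrak X|))$.

Hence the network is $B$-bounded and $\mathrm{app}_t\le ne_\ell+2^{-\ell}$. Theorem 4.1 finishes the proof. ∎

### D.2 Proof of Theorem 5.1(ii)

**Step 1: Bound the total influence.** Let $\Delta^{(k)}_{s,r}$ be the largest change in $X_s^{(k)}$ that can result from changing only token $r$.

For each head, let $\bar\alpha_{s,\cdot}$ be the softmax of the positional biases alone. Then $\alpha_{s,q}\le e^{2B}\bar\alpha_{s,q}$ for all activations in the unit ball. Along a linear interpolation between two collections of activations, differentiating the softmax gives

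$$
\|\dot o_s\|\le2B\|\dot X_s\|+(1+2B)e^{2B}\sum_q\bar\alpha_{s,q}\|\dot X_q\|.
$$

The weights $\bar\alpha$ do not depend on the input. Summing over $r$ and using induction, we obtain

$$
\max_s\sum_r\Delta_{s,r}^{(k)}\le2C_1^k,\qquad C_1=B\big(1+2B^2+B(1+2B)e^{2B}\big).
$$

Let $m=\lceil4(BC_1)^D\rceil$. Then $m\le C_B^D$ for $C_B=5BC_1$. If $t\ge m$, some position $r$ among the last $m$ changes the output logits by at most $1/2$ on every input. Changing that token alters each output probability by a factor of at most $e$.

**Step 2: Pair the prompts.** In the model of Appendix C.2, take $j$ uniform and $b_0=0$. After one token, BMA knows the current state.

Given $j$, the last $m$ moves are all keeps or flips with probability $(1-1/(2\tau_j))^m\ge2^{-m/\tau_j}$. On this event, exchanging keep and flip at position $r$ pairs prompts of equal probability and opposite current bits.

Within a pair, the token "read $0$" has true probability $\lambda_j/2$ after one prompt and $0$ after the other. Suppose the transformer gives it probability $v$ after the first prompt. Since $\mathrm{KL}\ge2d^2$, the two errors sum to at least

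$$
\big(\sqrt{\lambda_j/2}-\sqrt v\big)^2+\frac ve\ge\frac{\lambda_j}{2(1+e)}\ge\frac{\lambda_j}8.
$$

Averaging over pairs and over $j$ proves the bound. ∎

### D.3 Proof of Corollary 5.2

The regret equals $T^{-1}\big(I_\pi(h_0;x_{1:T})+\sum_{t<T}\mathrm{app}_t\big)$, and the information is at most $\log n$. By Theorem 5.1(i), we have $\sup_t\mathrm{app}_t\le1/T$ once

$$
2^D\ge\Lambda\tau_J\log_2(2n\Lambda^2T\log n).
$$

For the lower bound, take $J=\tau_1=\lambda_1=1$ in Theorem 5.1(ii). Regret $O(1/T)$ forces $(T-\lceil C_B^D\rceil)_+\,2^{-C_B^D}=O(1)$. Hence $C_B^D=\Omega(\log T)$. ∎

## E Technical Lemmas

**Lemma E.1.** *Let $k_t(i)=\sum_{|w|=t}\mathbb P_i(w)\,\mathrm{KL}(p^w_{\delta_i}\|p^w_{\mu_0})$. The sequence $e_t$ is nonincreasing, and*

$$
e_t\le\sum_ik_t(i)\le ne_t,\qquad\sum_te_t\le n\log n,\qquad\mathrm{err}_t(\pi)\ge(\min_i\pi_i)\,e_t.
$$

*Proof.* The Markov property gives

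$$
I(h_0;x_{t+2}\mid x_{1:t+1})\le I(h_1;x_{t+2}\mid x_{1:t+1}).
$$

Conditioning on $x_1$ expresses the right side as an average of terms $\mathrm{err}_t(\pi')$. Thus $e_{t+1}\le e_t$.

Under any prior, its own Bayes predictor does at least as well as the Bayes predictor for $\mu_0$. Hence $e_t\le\sum_ik_t(i)=n\,\mathrm{err}_t(\mu_0)\le ne_t$. The same comparison with a prior $\pi$ of full support gives the last claim.

Finally, the chain rule and $\mathbb P_i\le n\mathbb P_{\mu_0}$ give $\sum_tk_t(i)\le\log n$. ∎

**Lemma E.2.** *The following hold for nonnegative vectors $a,b$.*

*(i) $G_{s,L}$ is symmetric, vanishes when $a=b$, and is subadditive and homogeneous of degree $1/2$ in each argument. In particular, $G_{s,L}(a,b)\le\sqrt{\|a\|_1\|b\|_1}\,\bar G_{s,L}$.*

*(ii) $G_{s+\tau,L}(a,b)=\sum_{|w|=\tau}G_{s,L}(aM_w,bM_w)$, and $\bar G_{s,L}$ is nonincreasing in $s$.*

*(iii) $\bar G_{0,L}\le2Le_0$ and $Le_{s+L}\le6n^{3/2}\bar G_{s,L}$.*

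*Proof.* (i) Only subadditivity needs an argument. The law $p^w_{a+a'}$ is a mixture of $p_a^w$ and $p_{a'}^w$, with weights proportional to $a(w)$ and $a'(w)$. In each term of (B.1), apply convexity of $d^2$ and the bound $a(w)/\sqrt{a(w)+a'(w)}\le\sqrt{a(w)}$, together with its analogue for $a'$.

(ii) The identity follows by splitting each word after $\tau$ tokens. Monotonicity follows from (i) and $\beta_\tau\le1$ for probability vectors.

(iii) For probability vectors $a,b$, let $c=(a+b)/2$. Write $\mathrm{KL}_L$ for the divergence between laws of $L$ tokens. Data processing gives

$$
d_L^2(a,b)\le\mathrm{KL}_L(a\|c)+\mathrm{KL}_L(b\|c)\le2I_c(h_0;x_{1:L})\le2Le_0.
$$

For the second bound, $\log y\le y-1$ implies

$$
2y^2\log y-y^2+1\le(2y+1)(y-1)^2.
$$

Taking $y=\sqrt{p/q}$ shows that $\mathrm{KL}(p\|q)\le6\sqrt r\,d^2(p,q)$ whenever $p\le rq$. Apply this to $p^w_{\delta_i}$ and $p^w_{\mu_0}$ with $r=n\mu_0(w)/\mathbb P_i(w)$. We obtain $k_t(i)\le6\sqrt n\,G_{t,1}(\delta_i,\mu_0)$. Summing over $i$ and over $s\le t<s+L$, and using Lemma E.1, proves the claim. ∎
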